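# The Worst-Case Energy Cost of Dispatching Discharge-Only Fleets on a Network without Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single bus, a fleet of discharge-only devices can be dispatched without forecasts so as to meet every request sequence that perfect foresight could meet. Transmission limits destroy this property. We ask by what factor the stored energies must be multiplied to restore it, with no increase in device or line ratings. For lossless transport networks with storage at $m$ buses, we prove that the worst-case factor is $\ln m+(1+o(1))\ln\ln m$, whatever the number and parameters of the devices. An explicit policy attains this bound and, combined with a causal load-shedding rule, matches the clairvoyant unserved energy of the original fleet at every horizon. We also obtain a fleet-independent factor for every linear network model. For DC load flow it is logarithmic in the network size and the bit length of the reactances.

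## I. Introduction

### A. Background

Evans, Angeli and Tindemans [1] considered a fleet of devices with finite energy and power that must follow an unknown request. They showed that discharging in descending order of time-to-go leaves the largest possible set of future requests feasible, so that forecasts have no value. Later work characterised the feasible set [2], [3], showed that the same rule minimises unserved energy [3], [4], and treated some cases with recharging [5]. These results place all devices on one bus.

Practical adequacy studies involve several areas and limited interconnection. The PRAS model [6], for instance, combines a transport network with time-to-go priorities. In this setting forecasts do have value, since energy spent in one area may later be needed behind a congested line. The cost of lacking a forecast has been studied for resource procurement under the name *price of causality* [7], and causal dispatch is known to fail under partial device availability [8]. For storage networks, Qin et al. [9] bound the suboptimality of an online controller's operating cost. We are not aware of a network counterpart to the feasibility guarantee of [1] that is uniform over fleets.

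The closest results come from online load balancing. The exponential-cost method of Aspnes et al. [10] gives an energy factor $O(\log n)$ for $n$ devices. Merging similar devices at each bus replaces $n$ by a quantity involving the spread of their durations, which is still unbounded over fleets. The construction of Azar, Naor and Rom [11] gives the lower bound $H_m=1+\frac12+\dots+\frac1m$ for $m$ storage buses. Water-filling has recently been shown to be minimax optimal for broad classes of fractional allocation problems [12], [13], in which requests may single out individual resources. One may also regard each bus as a machine whose load is a symmetric norm of its output. The general bounds of [14] for such machines, obtained for indivisible jobs, grow with the number of requests.

We make three contributions.

1. For lossless transport networks we give a policy whose energy factor is the root $\gamma_m\ge1$ of $\gamma=1+\ln(m\gamma)$. This does not depend on the fleet, the topology or the horizon. The value $\gamma_1=1$ agrees with [1].
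2. We prove that both leading terms of $\gamma_m=\ln m+\ln\ln m+1+o(1)$ are necessary in the worst case. In particular, the classical value $H_m$ cannot be attained for large $m$.
3. We extend the fleet-independent guarantee to all linear network models. The additional cost is doubly logarithmic in a condition number of the network, and we show that it cannot be removed in general.

Section II sets out the model and Section III states the policy and the results, which are proved in the Appendix. Section IV interprets them, Section V gives a worked comparison, and Section VI lists open questions.

## II. Problem Formulation

### A. Assumptions

1. Each device has a finite energy and a power rating, and can run at any power between zero and that rating.
2. Devices do not recharge, either from the network or from one another.
3. Requests are updated at regular intervals. They specify net demands and network limits, and may include surplus generation, which can be curtailed.
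4. The dispatcher knows the fleet and the requests up to the present one, and has no information about later requests.

### B. Motivation

Consider an island made up of several feeders, or a group of interconnected regions during a wind drought. The operator knows neither how long the event will last nor where the shortfall will be worst. A planning study with perfect foresight can find the energy that suffices in each scenario. We seek a reserve multiplier that turns every such finding into a guarantee for real-time operation. Since a bus may host very many dissimilar devices, the multiplier should depend on the network alone.

### C. Mathematical formulation

Time is divided into steps $t=1,2,\dots$ of unit length. Device $i\in\{1,\dots,n\}$ has extractable energy $E_i>0$, rating $\bar p_i>0$ and initial *time-to-go* $E_i/\bar p_i$. The devices are located at $m$ *storage buses*, and there may be any number of other buses. For an output vector $u$, let $w(u)\in\mathbb R^m$ be the vector of total outputs at the storage buses. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

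**Definition II.1.** A **linear network** is given by a fixed matrix $A$. The **request** at step $t$ consists of a vector $b_t$ and bounds $\underline z_t,\overline z_t$, which may be infinite. The outputs that meet it form the polytope
$$
\mathcal U_t\doteq\Big\{u:\ 0\le u\le\bar p,\ \ \exists z\in[\underline z_t,\overline z_t]\ \text{ with }\ A\begin{bmatrix}w(u)\\ z\end{bmatrix}=b_t\Big\}.
$$

The variables $z$ may represent flows, phase angles and generation that is not energy-constrained. The principal special case is the following.

**Definition II.2.** A **transport network** is a directed graph on the buses. A request specifies a net demand $d_a\in\mathbb R$ at each bus and a capacity for each arc. It is met if there are nonnegative flows within these capacities, and surplus injections $\sigma_a\in[0,d_a^-]$, such that
$$
w_a+\sigma_a+\text{inflow}_a-\text{outflow}_a=d_a^+
$$
at every bus, where $w_a=0$ at buses without storage.

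**Definition II.3.** A sequence of $T$ requests is **feasible** if there exist $v(t)\in\mathcal U_t$ with $\sum_{t\le T}v(t)\le E$. We denote the set of feasible sequences, of all lengths, by $\mathcal F_E$.

A policy is *causal* if $u(t)$ is determined by the network, the fleet and the first $t$ requests.

**Definition II.4.** A causal policy has **energy factor** $\gamma$ if, for every sequence in $\mathcal F_E$, it selects $u(t)\in\mathcal U_t$ with $\sum_t u(t)\le\gamma E$.

Randomisation does not help to meet this requirement. The constraints are convex, so a policy that succeeds almost surely can be replaced by its mean.

Finally, a nonzero vector in a subspace is *elementary* if no nonzero vector of that subspace has strictly smaller support. The *condition number* $\kappa\ge1$ of a linear network is the largest ratio $|w_a|/|w_{a'}|$ between nonzero injection entries of an elementary vector $(w,z)$ of $\ker A$, with $\kappa=1$ if there are none. This is the circuit imbalance of [15], restricted to the injections. It is finite and does not involve the fleet or the requests.

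## III. Feedback Policy and Its Optimality

The policy keeps a fictitious *ledger* of outputs $y(t)$, which decides how much each bus injects. The rule of [1] then decides which devices supply that injection.

At each bus, order the devices by ascending initial time-to-go, breaking ties arbitrarily. Write $i\preceq j$ if $i$ and $j$ share a bus and $i$ comes no later than $j$. Define cumulative energies and initial *levels* by
$$
C_j\doteq\sum_{i\preceq j}E_i,\qquad \lambda_j(0)\doteq-\frac1{E_j}\int_{C_j-E_j}^{C_j}\ln r\,dr. \tag{1a}
$$
Fix a parameter $c\in(0,1)$. At step $t$, compute
$$
y(t)\doteq\arg\min_{y\in\mathcal U_t}\sum_i E_i\exp\Big(\lambda_i(t-1)+\frac{c\,y_i}{E_i}\Big),\qquad
\lambda_i(t)\doteq\lambda_i(t-1)+\frac{c\,y_i(t)}{E_i}. \tag{1b}
$$
The physical devices start with energies $\gamma E$. If $x_i$ is the present physical time-to-go of device $i$ at bus $a$, its output is
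$$
u_i(t)\doteq\bar p_i\min\{1,(x_i-\xi_a)^+\}, \tag{1c}
$$
where $\xi_a\ge0$ is chosen so that $w_a(u(t))=w_a(y(t))$.

Equation (1c) is the discrete-time form of the rule of [1], as given in [4]. The exponential cost in (1b) follows [10], and the initial levels play the part of prior weights in exponential weighting [16]. The new ingredients are the choice (1a) and the separation of the ledger from the physical dispatch. The ledger may overdraw an individual device by a large factor. Only the ratios
$$
\ell_j\doteq\frac1{C_j}\sum_{i\preceq j}\sum_{t\le T}y_i(t)
$$
matter, as the following form of the single-bus theory [1]–[3] shows.

**Lemma III.1.** *If $\ell_j\le\gamma$ for every $j$, then (1c) is well defined up to step $T$. Moreover $u(t)\in\mathcal U_t$ and $\sum_{t\le T}u(t)\le\gamma E$.*

**Remark III.2.** The levels (1a) have two useful properties. By Jensen's inequality, every nonnegative convex function $\psi$ satisfies
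$$
\sum_iE_i\,\psi(\lambda_i(0))\le m\int_0^\infty\psi(-\ln r)\,dr. \tag{2}
$$
Also, since $-\int_0^C\ln r\,dr=C(1-\ln C)$,
$$
\bar\lambda_j\doteq\frac1{C_j}\sum_{i\preceq j}E_i\lambda_i(T)=1-\ln C_j+c\,\ell_j. \tag{3}
$$

The right side of (2) does not involve the fleet, but it diverges for $\psi=\exp$. We therefore cannot use the cost in (1b) as a potential function. The next lemma allows other choices.

**Lemma III.3.** *Let $m\ge2$ and $v\in\mathcal U_t$.*

*(i) On a transport network, every nonnegative nondecreasing function $\phi$ satisfies*
$$
\sum_i\phi(\lambda_i(t))\,y_i(t)\le\sum_i\phi(\lambda_i(t))\,v_i .
$$

*(ii) On any linear network, the same inequality holds, with its right side multiplied by $(m\kappa)^{2\eta}$, for $\phi(\lambda)=\exp(\lambda-\eta|\lambda-\theta|)$, where $0<\eta<1$ and $\theta\in\mathbb R$.*

These results lead to the first half of our main result.

**Theorem III.4.** *Let $m\ge2$ and let $\gamma_m>1$ solve $\gamma=1+\ln(m\gamma)$. On every transport network with $m$ storage buses, and for every fleet, the policy (1) with $c=1-1/\gamma_m$ has energy factor $\gamma_m$.*

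Applying the theorem to the longest feasible initial segment of a request sequence gives the following.

**Corollary III.5.** *On a transport network and under any request sequence, the time to failure of this policy with energies $\gamma_mE$ is at least that of any clairvoyant dispatch with energies $E$.*

The guarantee extends beyond the first failure. Suppose that positive demands may be partly shed, and call the total shed the *unserved energy*.

**Corollary III.6.** *On a transport network there is a causal policy with energies $\gamma_mE$ whose unserved energy over the first $T$ steps is at most the clairvoyant minimum with energies $E$. This holds for every request sequence and every $T$ simultaneously.*

The second half of the main result is a lower bound that applies to all causal policies.

**Theorem III.7.** *For every $m$ there is a fleet on a star transport network, with $m$ storage buses and constant unit line capacities, for which every causal policy has energy factor at least $H_m$. For large $m$, there is such a fleet for which every causal policy has energy factor at least*
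$$
\ln m+\ln\ln m-2\ln\ln\ln m-O(1).
$$
*Hence the least factor that suffices for all fleets on all transport networks with $m$ storage buses is $\ln m+(1+o(1))\ln\ln m$.*

We now turn to networks with loop-flow constraints or losses.

**Theorem III.8.** *Consider a linear network with $m\ge2$ storage buses and condition number $\kappa$. Put $X=m(1+\ln(m\kappa))$ and $s=2+\ln X$. For every fleet, the policy (1) with $c=e^{-2/s}$ has energy factor*
$$
e^{2/s}\ln\big(2s(s+1)X\big)=\ln X+2\ln\ln X+O(1).
$$

**Corollary III.9.** *Consider a DC load-flow network with $m\ge2$ storage buses and with $\nu$ buses and lines in total. Suppose that, in some common unit, its reactances are positive integers of at most $\beta$ bits. Then the policy (1) has energy factor $O(\log(\nu\beta))$ for every fleet.*

For general linear networks, the dependence on $\kappa$ is necessary up to a triple-logarithmic factor.

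**Theorem III.10.** *For every integer $L\ge1$ there is a linear network of lossy links, with two storage buses and $\ln\kappa\le2(4L^2)^L$, and a fleet on it for which every causal policy has energy factor at least $L/8$. The worst-case factor for two storage buses is therefore $\Omega(\ln\ln\kappa/\ln\ln\ln\kappa)$.*

## IV. Interpretation of the Results

Step (1b) is an ordinary economic dispatch with convex costs. Each bus can submit one supply curve, computed from its own ledger and the common parameter $c$. The operator clears these curves against the network constraints, and each bus then allocates its injection locally. No bus needs to know the fleet at any other bus.

The initial price of a small device $j$ is roughly proportional to $1/C_j$. Energy is thus expensive when little energy of equal or shorter duration is available at the same bus. Within a bus this reproduces the order of [1]. Between buses it compares quantities of energy rather than durations.

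On a transport network, Theorems III.4 and III.7 separate two costs. Uncertainty about location already costs about $\ln m$ with one identical device per bus. Arbitrary heterogeneity raises the worst case by only about $\ln\ln m$. Equivalently, an operator with energies $E$ can meet every sequence that a clairvoyant operator could meet with $E/\gamma_m$.

These are worst-case statements. The fleets in our stronger lower bounds have very widely separated ratings, and a particular system may need much less reserve.

## V. Numerical Demonstrations

### A. An alternative policy choice

The direct extension of [1] uses devices in descending order of time-to-go, as far as the network allows. This rule has no fleet-independent energy factor, even on two buses.

Take an integer $Q\ge3$ and a line of capacity 1. Bus 1 holds a device of rating 1 and energy $Q$. Bus 2 holds a device of rating $Q^2$ and energy $Q^2$. For $Q^2$ steps there is a demand of 1 at bus 2. For the next $Q$ steps there is a demand of 2 at bus 1 and a surplus of 1 at bus 2. This sequence is feasible, with device 2 serving the first phase and device 1 the second.

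### B. Results

Multiply both energies by any $\gamma<Q$. The time-to-go of device 2 never exceeds $\gamma$, so in the first phase the direct rule drains device 1 to an energy of at most $\gamma$. It then fails in the second phase, which needs $Q$ from that device.

Under (1), the initial levels are $1-\ln Q$ and $1-2\ln Q$. Serving the whole first phase raises the second level by only $c<\ln Q$. Device 1 is therefore preserved, and the sequence is met with no extra energy.

Table I evaluates the bounds for transport networks. Each upper bound holds for any number of devices.

**Table I.** Bounds on the worst-case energy factor, to two decimal places.

| Storage buses $m$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Lower bound $H_m$ | 1.50 | 2.93 | 5.19 | 7.49 |
| Upper bound $\gamma_m$ | 2.68 | 4.89 | 7.64 | 10.23 |

## VI. Conclusions and Future Work

For discharge-only fleets on a linear network, perfect foresight can be replaced by an energy reserve factor that depends on the network alone. For transport networks we have determined the worst-case factor to within an additive $O(\ln\ln\ln m)$.

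The exact factor for a given $m\ge2$ remains open. We also do not know whether the dependence on the reactances in Corollary III.9 is necessary, since Theorem III.10 uses lossy links. Recharging and AC power flow lie outside our results.

## Appendix

### A. Proof of Lemma III.1

Fix a bus and write $w(t)$ for its ledger total. For its present physical state, let $\Omega(k)=\sum_i\bar p_i\min\{x_i,k\}$, with the sum over this bus. We show by induction that
$$
\sum_{t\in I}w(t)\le\Omega(|I|) \tag{A.1}
$$
for every set $I$ of steps up to $T$ that have not yet been served.

Initially $\Omega(k)=\sum_i\min\{\gamma E_i,k\bar p_i\}$. For $k=|I|$, the devices with $\gamma E_i\le k\bar p_i$ form an initial segment of the order. By hypothesis, their total ledger output is at most $\gamma$ times their total energy. Every other device has ledger output at most $k\bar p_i$ during $I$. This gives (A.1).

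Suppose that (A.1) holds before step $t$. Then $w(t)\le\Omega(1)$. The total of (1c) decreases continuously from $\Omega(1)$ to zero as $\xi$ increases from zero, so a suitable $\xi$ exists. The outputs respect the ratings and leave nonnegative energies.

Checking the cases $x_i\le\xi$, $\ \xi<x_i\le\xi+1$ and $x_i>\xi+1$ shows that the updated function is
$$
\Omega'(k)=\begin{cases}\Omega(k),&k\le\xi,\\ \Omega(k+1)-w(t),&k>\xi.\end{cases}
$$
For a set $I$ of later steps, the new inequality (A.1) follows from the old one, applied to $I$ in the first case and to $I\cup\{t\}$ in the second.

Finally, $u(t)$ and $y(t)$ have the same bus totals, so $u(t)\in\mathcal U_t$. ∎

### B. Proof of Lemma III.3

Write $y=y(t)$ and $\lambda=\lambda(t)$. Let $z^y$ and $z^v$ be network variables witnessing $y,v\in\mathcal U_t$. The difference $(v-y,\,z^v-z^y)$ lies in the subspace
$$
Y=\{(g,\zeta):\ (w(g),\zeta)\in\ker A\}.
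$$
We use conformal decomposition [17]: every vector in a subspace is a finite sum of elementary vectors, each of whose nonzero entries has the same sign as the corresponding entry of the original vector.

Let $(g,\zeta)$ be a term in such a decomposition of the difference. Then $(y+g,\,z^y+\zeta)$ lies coordinatewise between $(y,z^y)$ and $(v,z^v)$ and satisfies the network equations. Hence $y+g\in\mathcal U_t$, and first-order optimality in (1b) gives
$$
\sum_ie^{\lambda_i}g_i\ge0. \tag{A.2}
$$

*(i)* Add a ground node, and represent each device and each surplus injection by an arc from ground to its bus. Then $Y$ is the space of circulations, whose elementary vectors are multiples of signed simple cycles. A simple cycle uses either no arc at ground, or two arcs in opposite senses.

Thus $g$ is zero, has one nonzero entry, or has two nonzero entries that are equal and opposite. By (A.2), a single entry is positive. In a pair, the positive entry has a level at least as high as the negative one. In every case $\sum_i\phi(\lambda_i)g_i\ge0$. Summing over the decomposition proves (i).

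*(ii)* Suppose that two devices at one bus lie in the support of $g$. The vector that exchanges output between them belongs to $Y$, so by minimality $(g,\zeta)$ is a multiple of it.

Otherwise $g$ involves at most one device per bus. Then $(w(g),\zeta)$ is elementary in $\ker A$, because a kernel vector of smaller support would lift to a vector of smaller support in $Y$. In both cases $g$ has at most $m$ nonzero entries, and their magnitudes differ by a factor of at most $\kappa$.

We claim that
$$
\sum_i\phi(\lambda_i)g_i^-\le(m\kappa)^{2\eta}\sum_i\phi(\lambda_i)g_i^+. \tag{A.3}
$$
Assume $g\ne0$, and scale it so that its smallest nonzero magnitude is 1. Then $\sum_i|g_i|\le m\kappa$. Let $\lambda^*$ be the highest level on the support of $g$, and put $\alpha_i=e^{\lambda_i-\lambda^*}$ there. Since $\ln\phi$ has slope between $1-\eta$ and $1+\eta$,
$$
\alpha_i^{1+\eta}\le\phi(\lambda_i)/\phi(\lambda^*)\le\alpha_i^{1-\eta}.
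$$
Let $P=\sum_ig_i^+\alpha_i$. By (A.2), $P\ge\sum_ig_i^-\alpha_i$. A device at level $\lambda^*$ contributes at least 1 to one of these two sums, so $P\ge1$. Hölder's inequality gives
$$
\sum_ig_i^-\alpha_i^{1-\eta}\le P^{1-\eta}(m\kappa)^\eta,\qquad
\sum_ig_i^+\alpha_i^{1+\eta}\ge P^{1+\eta}(m\kappa)^{-\eta},
$$
which proves (A.3).

Because the decomposition is conformal, summing (A.3) over it yields
$$
\sum_i\phi(\lambda_i)(y_i-v_i)^+\le(m\kappa)^{2\eta}\sum_i\phi(\lambda_i)(v_i-y_i)^+ .
$$
Add $\sum_i\phi(\lambda_i)\min\{y_i,v_i\}$ to both sides and use $(m\kappa)^{2\eta}\ge1$ to obtain (ii). ∎

### C. Proof of Theorem III.4

Fix a feasible sequence of length $T$ and a dispatch $v(t)$ as in Definition II.3. Put
$$
F_t(\theta)=\sum_iE_i(\lambda_i(t)-\theta)^+ .
$$
By (2), $F_0(\theta)\le me^{-\theta}$. Apply Lemma III.3(i) to the indicator of $(\theta,\infty)$. Since levels never decrease,
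$$
F_t(\theta)-F_{t-1}(\theta)\le c\sum_{i:\lambda_i(t)>\theta}y_i(t)\le c\sum_{i:\lambda_i(T)>\theta}v_i(t).
$$
Summing over $t$ gives, except at the finitely many corners of $F_T$,
$$
F_T(\theta)-F_0(\theta)\le c\sum_{i:\lambda_i(T)>\theta}E_i=-c\,F_T'(\theta).
$$
It follows that
$$
\big(e^{\theta/c}F_T(\theta)\big)'\le\frac mc\,e^{(1/c-1)\theta}.
$$
The function $F_T$ is continuous and piecewise linear, so $e^{\theta/c}F_T(\theta)\to0$ as $\theta\to-\infty$. As $c<1$, we may integrate from $-\infty$ to obtain
$$
F_T(\theta)\le\frac{m}{1-c}\,e^{-\theta}=m\gamma_me^{-\theta}.
$$

Fix a device $j$ and take $\theta=\bar\lambda_j-1$. By (3),
$$
C_j=\sum_{i\preceq j}E_i(\lambda_i(T)-\theta)\le F_T(\theta)\le m\gamma_mC_je^{-c\ell_j}.
$$
Therefore $c\ell_j\le\ln(m\gamma_m)=\gamma_m-1=c\gamma_m$. Lemma III.1 completes the proof. ∎

### D. Proof of Corollary III.6

Form a flow network $G_t$ from a source, a sink, one node per device, and one copy of the transport network for each of the first $t$ steps. Add the following arcs:

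- from the source to device $i$, with capacity $E_i$;
- from device $i$ to its bus in each copy, with capacity $\bar p_i$;
- from the source to bus $a$ in each copy, with capacity $d_a^-$ for that step;
- from bus $a$ in each copy to the sink, with capacity $d_a^+$ for that step.

The maximum flow in $G_t$ is the greatest demand that a clairvoyant dispatch with energies $E$ can serve in the first $t$ steps.

At step $t$, extend the stored maximum flow of $G_{t-1}$ to a maximum flow of $G_t$ by shortest augmenting paths. These paths never reduce the flow on an arc into the sink. The total on the sink arcs of earlier steps cannot increase either, since restricting the new flow to those steps gives a flow in $G_{t-1}$. Hence every earlier sink arc keeps its flow.

At step $t$, reduce each positive demand to the flow on its sink arc. This shedding rule is causal. Every initial segment of the reduced sequence is feasible for $E$ and serves the clairvoyant maximum. By Theorem III.4, the policy (1) with energies $\gamma_mE$ meets the reduced sequence in full. ∎

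### E. Proof of Theorem III.7

The construction runs the elimination argument of [11] at many energy scales. The survivor at each scale is then used to place extra load on one common group of buses.

**The fleet.** Let $M=\lfloor m/2\rfloor$. Take integers $R\ge2$ and $J\ge1$ with $K^J\le M$, where $K=R^2$. For $j=1,\dots,J$, put
$$
q_j=RK^{J-j},\qquad Z=M\Big(1+\sum_jq_j\Big),\qquad\rho_j=(KZ)^{j-J}.
$$
The star has a hub without storage and $m$ leaves. Each line has capacity 1 in both directions.

- There are $M$ *simple* leaves, each holding one device of energy 1 and rating 1.
- There are $M$ *tiered* leaves, each holding $J$ devices. The device of tier $j$ has energy $q_j(1+1/K)$ and rating $\rho_j$.

If $m$ is odd, the remaining leaf holds an arbitrary device and belongs to none of the sets $S$ below.

**Jobs.** For a set $S$ of leaves, a *job of tier $j$ on $S$* is the following request, repeated for $1/\rho_j$ steps:

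- each leaf outside $S$ has surplus 1;
- each simple leaf in $S$ has demand 0;
- each tiered leaf in $S$ has demand $\sum_{j'<j}\rho_{j'}$;
- the hub has demand $m-|S|+\rho_j$.

The *counted* devices for this job are the devices at simple leaves of $S$ and the devices of tier at least $j$ at tiered leaves of $S$.

The leaves outside $S$ can export at most $m-|S|$, so those in $S$ must export at least $\rho_j$ per step. At a tiered leaf, the lower tiers can cover no more than the local demand. Hence, under any dispatch, the counted devices deliver at least one unit of energy during the job.

Conversely, the job can be met by *assigning* it to any one leaf of $S$. The simple or tier-$j$ device at that leaf supplies one unit of energy. The lower tiers in $S$ run at full power to cover the local demands, and the leaves outside $S$ export their surplus.

A sequence of jobs is feasible if each simple leaf is assigned at most one job and each tiered leaf is assigned at most $q_j$ jobs of tier $j$, for each $j$. Indeed, there are then at most $Z$ jobs. A tiered device spends at most $1/(KZ)$ during each job of a higher tier, and hence at most $1/K$ during all of them.

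Every sequence below has such an assignment. The assignment only certifies feasibility and is not shown to the policy.

**A potential.** Fix a causal policy with energy factor $\gamma$. We maintain a set $B$ of simple leaves with no assigned job, initially all $M$ of them. Let $\mu$ be the mean energy that the policy has so far drawn from the leaves in $B$, and put
$$
\Psi=\mu+H_{|B|}.
$$
A *move*, available when $|B|\ge2$, issues one job on $B$. It then assigns that job to the leaf of $B$ with the least cumulative output and removes this leaf from $B$.

The job raises $\mu$ by at least $1/|B|$. The removal does not lower $\mu$, and it lowers the harmonic term by $1/|B|$. Thus a move does not decrease $\Psi$. If the job is instead issued on $B$ together with one tiered leaf, whose counted devices deliver $h$, then $\Psi$ decreases by at most $h/|B|$.

When $|B|=1$, one final job on $B$ shows that $\gamma\ge\mu+1=\Psi$. Applied to a star of $m$ simple leaves, using moves alone, this proves the bound $H_m$.

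For the stronger bound, first use moves to reduce $|B|$ to $K^J$. Then play stages $j=1,\dots,J$. Stage $j$ begins with $|B|=Rq_j$, uses jobs of tier $j$, and has three parts.

**Part 1: depleting a tiered leaf.** Start with $S$ equal to the set of all tiered leaves. Issue $q_j$ jobs on $S$. Assign them all to the leaf of $S$ whose counted devices have delivered least during this stage, and remove it from $S$. Repeat until one leaf $a$ remains.

By averaging, the counted devices at $a$ have delivered at least $q_j(H_M-1)$, although $a$ has been assigned no job of tier $j$. Their total energy is at most
$$
q_j\Big(1+\frac1K\Big)\sum_{k\ge0}K^{-k}=q_j\,\frac{K+1}{K-1}.
$$
The policy can therefore draw at most $Gq_j$ more from them, where
$$
G=\gamma\,\frac{K+1}{K-1}-H_M+1.
$$
This part does not decrease $\Psi$.

**Part 2: using the depleted leaf.** Consider rounds $k=R,R-1,\dots,2$. Round $k$ consists of $q_j$ moves with jobs on $B\cup\{a\}$, and takes $|B|$ from $kq_j$ to $(k-1)q_j$.

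Let $h_kq_j$ be the counted output of $a$ in round $k$ when all the rounds are played. That sequence is feasible, so $\sum_kh_k\le G$. Round $k$ decreases $\Psi$ by at most $h_k/(k-1)$.

We may instead stop after round $k$, reassign the $q_j$ jobs of that round to $a$, and restore $B$ to its value at the start of the round. By causality, the outputs up to that point are unchanged. With the restored set, round $k$ changes $\Psi$ by at least $(1-h_k)/k$. The total change over this part is then
$$
\Delta_k\ge\frac1k-\sum_{k'=k}^R\frac{h_{k'}}{k'-1}.
$$
Each $h_{k'}$ appears for exactly $k'-1$ values of $k\in\{2,\dots,R\}$, so
$$
\sum_{k=2}^R\Delta_k\ge H_R-1-G.
$$
The policy is deterministic, so we can choose the stopping round such that $\Delta_k\ge(H_R-1-G)/(R-1)$.

**Part 3.** Use ordinary moves to reduce $|B|$ to $K^{J-j}$, which is the size required for the next stage.

**Conclusion.** After stage $J$ we have $|B|=1$, and therefore
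$$
\gamma\ge H_M+\frac{J}{R-1}\,(H_R-1-G).
$$
Substituting for $G$ and rearranging gives
$$
\gamma-H_M\ge\frac{J}{J+R-1}\Big(H_R-2-\frac{2\gamma}{K-1}\Big). \tag{A.4}
$$
Take $J=\lceil R\ln R\rceil$, with $R$ as large as the condition $R^{2J}\le M$ permits. Then $\ln m\sim2R(\ln R)^2$, so
$$
\ln R=\ln\ln m-2\ln\ln\ln m+O(1).
$$
We may assume $\gamma\le2\ln m$, since otherwise there is nothing to prove. Then $\gamma/K\to0$. Also $J/(J+R-1)\ge1-1/\ln R$. Hence (A.4) gives $\gamma\ge H_M+\ln R-O(1)$, which is the stated bound. The last assertion of the theorem follows on combining this with Theorem III.4. ∎

### F. Proofs of Theorem III.8 and Corollary III.9

Fix a feasible sequence of length $T$ and a dispatch $v(t)$ as in Definition II.3. Set $\eta=m/(2sX)\le1/4$. For any $\theta$, let $\phi$ be as in Lemma III.3(ii), and define
$$
\psi(\lambda)=\int_{-\infty}^\lambda\phi(r)\,dr,\qquad\Phi_t=\sum_iE_i\psi(\lambda_i(t)).
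$$
Since $\phi$ is increasing, $\psi$ is convex. Integrating $\phi'\le(1+\eta)\phi$ gives $\phi\le(1+\eta)\psi$. Direct integration gives $\psi(\theta)=e^\theta/(1+\eta)$.

By (2), a change of variable and Fubini's theorem,
$$
\Phi_0\le m\int_{\mathbb R}\psi(\lambda)e^{-\lambda}d\lambda=m\int_{\mathbb R}\phi(\lambda)e^{-\lambda}d\lambda=\frac{2m}\eta=4sX.
$$
Convexity, Lemma III.3(ii) and the monotonicity of the levels give
$$
\Phi_T-\Phi_0\le c\sum_{t,i}\phi(\lambda_i(t))\,y_i(t)
\le c(m\kappa)^{2\eta}\sum_iE_i\phi(\lambda_i(T))
\le c(m\kappa)^{2\eta}(1+\eta)\,\Phi_T .
$$
Now $(m\kappa)^{2\eta}(1+\eta)\le e^{2\eta(1+\ln(m\kappa))}=e^{1/s}$. The coefficient of $\Phi_T$ on the right is therefore at most $e^{-1/s}\le s/(s+1)$, and so
$$
\Phi_T\le4s(s+1)X.
$$

The policy does not depend on $\theta$, so for a given device $j$ we may take $\theta=\bar\lambda_j$. Jensen's inequality and (3) then give
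$$
\Phi_T\ge C_j\,\psi(\bar\lambda_j)=\frac{e^{1+c\ell_j}}{1+\eta}.
$$
As $4(1+\eta)/e<2$, we obtain $c\ell_j\le\ln(2s(s+1)X)$. The theorem follows from Lemma III.1.

For the corollary, the DC model has one balance equation per bus. It also has one equation per line, which equates reactance times flow to an angle difference. Thus $A$ has $\nu$ rows, and its entries are integers of magnitude at most $2^\beta$.

By Cramer's rule, each elementary vector is proportional to one whose nonzero entries are minors of $A$, up to sign. Hadamard's inequality gives $\kappa\le(2^\beta\sqrt\nu)^\nu$. Hence $X=O(\nu^2(\beta+\log\nu))$ and $\ln X=O(\log(\nu\beta))$. ∎

### G. Proof of Theorem III.10

**The network.** Put $K=4L^2$ and $M=K^L$. For each $j\in\{1,\dots,M\}$ and $k\in\{1,\dots,L\}$ there is a load bus $(j,k)$. It is fed by two uncapacitated one-way links, one from storage bus 1 with efficiency $2^{-j}K^{-k}$ and one from storage bus 2 with efficiency 1. The variables $z$ are the link flows, and the equations are the bus balances.

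Exchanging the two supplies of one load bus gives a kernel vector supported on those two links and the two injections. Any kernel vector with both injections nonzero has a support containing one of these. The exchanges are therefore the only elementary vectors with both injections nonzero. Thus $\kappa=2^MK^L$, and $\ln\kappa\le2M$.

**The fleet.** Bus 1 holds one device of energy $LK^L$ and rating $\kappa$. Bus 2 holds devices $j=1,\dots,M$, of energy $2^{1-j}$ and rating $\rho_j=2^{-M}L^{j-M}$.

**The requests.** Job $(j,k)$ places a demand $\rho_j$ at load bus $(j,k)$ and a demand $\sum_{j'<j}\rho_{j'}$ at bus 2. It lasts for $2^{-j}/\rho_j$ steps, which is an integer. Supplying the load bus entirely takes energy $K^k$ from bus 1 or $2^{-j}$ from bus 2. Because of the local demand, the output of the devices $j'\ge j$ is at least the export of bus 2.

Take nested sets $\{1,\dots,M\}=S_1\supset\dots\supset S_{L+1}$ with $|S_k|=K^{L+1-k}$. In round $k=1,\dots,L$, issue job $(j,k)$ for each $j\in S_k$.

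Every such sequence is feasible. Serve job $(j,k)$ from bus 1 if $j\in S_{k+1}$, which costs $K^L$ per round. Otherwise serve it from device $j$, which happens at most once for each $j$ and costs $2^{-j}$. The local demands are covered by the lower-numbered devices at full power. This costs device $j'$ at most
$$
\sum_{j>j'}L\,2^{-j}\,\frac{\rho_{j'}}{\rho_j}\le2^{-j'},
$$
so all the energy limits are respected.

**The bound.** Suppose that a causal policy has factor $\gamma\le L$, as otherwise there is nothing to prove. Let $h_{jk}$ be the fraction of the energy of load bus $(j,k)$ that it supplies from bus 1. Then
$$
K^k\sum_{j\in S_k}h_{jk}\le\gamma LK^L,
$$
so the mean of $h_{jk}$ over $S_k$ is at most $\gamma L/K\le1/4$. At least half of the indices in $S_k$ therefore have $h_{jk}\le1/2$. After round $k$, choose $S_{k+1}$ from among them.

For the single index $j\in S_{L+1}$, the devices $j'\ge j$ have delivered at least $L\,2^{-j}/2$. Their total energy is less than $4\cdot2^{-j}$. Hence $\gamma\ge L/8$. ∎
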